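# Quasi-Bayesian Inference for Grouped Panels That Cannot Be Classified

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution theory for panels with latent groups usually relies on sorting almost every unit correctly. I show that this is unnecessary in smooth moment condition models, even when each unit has its own unknown distribution. I construct a loss whose population minimizer is exactly the true set of group-level parameters. Suppose there are $G$ groups with minimal gap $\delta$, the data are serially independent, and $T$ is fixed or grows at any polynomial rate in $N$. The minimizer of the loss is asymptotically normal, and the quasi-posterior satisfies a Bernstein–von Mises theorem, whenever $T\ge 2G$ and $N\min(1,T\delta^2)^{2G-1}\to\infty$. Neither condition can be weakened in general. Once $T\delta^2\to\infty$, however slowly, the estimator matches optimal GMM with known groups. By contrast, the least squares quasi-posterior can be inconsistent at fixed $T$ for every choice of learning rate.

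**Keywords:** latent groups, quasi-Bayes, Bernstein–von Mises theorem, short panels, weak separation

**JEL:** C11, C14, C23, C38

## 1 Introduction

Latent group models are most attractive when individual time series are too short to be analyzed separately. Their distribution theory, however, assumes series long enough to reveal the membership of nearly every unit. Outside that regime, k-means estimates a pseudo-true value, and mixture likelihoods require a correct model for the data.

Huang (2023) proposes a way out. He combines a loss with a prior over assignments and group-level parameters, and calibrates a learning rate so that credible sets cover. The aim is valid inference with neither a likelihood nor an accurate classification. His theorems give consistency and contraction rates for fixed gaps and $T$ growing polynomially in $N$. He leaves a Bernstein–von Mises theorem open. This paper asks whether that aim can be achieved, and for which panels.

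The learning rate alone cannot achieve it. I give a two-group example in which, for every fixed $T$, no learning rate makes the least squares quasi-posterior concentrate at the truth. The loss itself has to change.

I replace the minimum over groups by a product over groups. Its factors are computed on different time blocks, and one further block supplies a normalization. Whatever group a unit belongs to, one factor then has mean zero at the truth. The normalization makes the product behave like the minimum when the groups are far apart.

The main results hold for nonlinear, possibly overidentified moment conditions with unit-specific distributions. First, the estimator is asymptotically normal around the true parameters, and the quasi-posterior is asymptotically Gaussian, when

$$
T\ge 2G \qquad\text{and}\qquad N\min(1,T\delta^2)^{2G-1}\to\infty. \tag{1}
$$

This includes fixed $T$. It also includes $T\delta^2\to0$, where a unit's own data may say almost nothing about its membership. Second, both conditions in (1) are necessary in general, and the convergence rate is minimax optimal. Third, ignorance of the groups costs nothing to first order once $T\delta^2\to\infty$, with no requirement that $T$ keep up with $N$ or $\log N$. Finally, a closed-form calibration gives asymptotically exact coverage, and $G$ can be selected consistently.

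These results cannot be obtained by first estimating the distribution of the coefficients. I show that this distribution need not be identified at any fixed $T$, although its support is estimable at rate $\sqrt N$.

Section 2 treats a simple example. Section 3 defines the method, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

### 1.1 Related Literature

First, Bonhomme and Manresa (2015), Su et al. (2016) and Liu et al. (2020) derive normal limits through consistent classification. At fixed $T$, the k-means limit is centered at a pseudo-true value (Pollard, 1982). The closest result on true parameters is that of Dzemski and Okui (2021). They allow a vanishing fraction of misclassified units in a location model, with fixed gaps and $T/\log N\to\infty$. Chetverikov and Manresa (2022) describe inference without separation as open in their grouped fixed effects model. Akgün and Okui (2026) dispense with separation by selective inference. Their target is defined by the estimated partition, and their non-Gaussian theory holds $N$ fixed.

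Second, mixtures of repeated measurements can be identified and estimated at fixed $T$ (Hall and Zhou, 2003; Bonhomme et al., 2016; Vandermeulen and Scott, 2019; Wei and Nguyen, 2022). There, all members of a group share one distribution. Here they share only the solution of a moment condition. The exponent in (1) is the one known for Gaussian mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and my lower bounds use the moment matching method of that literature. What is new is that the threshold can be reached, with a normal limit, in the present model.

Third, the ingredients of the loss have precedents. Products of residuals eliminate labels in Lindsay (1989) and Vidal et al. (2005). The normalization comes from k-harmonic means (Zhang et al., 1999), a case of the fuzzy objective applied to panels by Lewis et al. (2023). Independent subsamples are used to remove bias by Angrist and Krueger (1995), Kong et al. (2020) and Bonhomme et al. (2026).

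Finally, the Laplace approximation follows Chernozhukov and Hong (2003), and the calibration is in the spirit of Müller (2013) and Syring and Martin (2019). The additional difficulty here is that the modes of the loss approach each other while its curvature vanishes at group-specific rates.

## 2 Illustrative example

Let $y_{it}=\beta^0_{\gamma_i}+\epsilon_{it}$, with two groups and independent mean-zero errors.

### 2.1 Existing methods

In this model, the quasi-posterior of Huang (2023, equations (5)–(6)) is

$$
\Pi^{LS}_\psi(d\boldsymbol\beta,\boldsymbol\gamma)\propto \exp\Big[-\psi\sum_{i,t}(y_{it}-\beta_{\gamma_i})^2\Big]\,\Pi(d\boldsymbol\beta,\boldsymbol\gamma).
$$

Under the prior, the $\beta_g$ are i.i.d. normal, and the labels are i.i.d. given Dirichlet weights $\eta$.

**Proposition 1.** *Fix $T\ge1$. Let $y_{it}$ be Bernoulli with mean $1/4$ for half of the units and $1/2$ for the rest. For every $\epsilon_N\to0$, almost surely,*

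$$
\sup_{\psi>0}\ \Pi^{LS}_\psi\big(|\boldsymbol\beta-\boldsymbol\beta^0|\le\epsilon_N\text{ up to relabeling}\big)\to0 .
$$

The supremum covers every data-driven learning rate, including one calibrated by the bootstrap. In this example, credible sets cannot both shrink and cover.

### 2.2 A product loss

With $T=4$, consider instead

$$
(y_{i1}-\beta_1)(y_{i2}-\beta_1)\,(y_{i3}-\beta_2)(y_{i4}-\beta_2).
$$

Its mean is $(\beta^0_{\gamma_i}-\beta_1)^2(\beta^0_{\gamma_i}-\beta_2)^2$ for any error distributions. The average of these means over units vanishes only when $\{\beta_1,\beta_2\}=\{\beta_1^0,\beta_2^0\}$.

In general, a plain product weights each unit by its distance from the other groups, which is inefficient. The remedy is that $q_1q_2/(q_1+q_2)$ is close to $\min(q_1,q_2)$ when one of two positive losses dominates. If the denominator is computed from separate observations, the mean of the ratio still vanishes exactly at the truth.

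## 3 General methodology

### 3.1 Modeling framework

We observe $w_{it}$ for $i\le N$ and $t\le T$. Unit $i$ has a nonrandom, unknown label $\gamma_i\in\{1,\dots,G\}$, where $G\ge2$. The group-level parameters $\beta^0_g$ lie in $\mathcal B\subset\mathbb R^d$.

Divide time into a fixed number $J$ of blocks. From block $j$, compute a sample moment $m_{ij}(b)$ and a symmetric weight matrix $\Omega_{ij}$, which may be the identity. The leading case is the block average of a function $m(w_{it};b)$ satisfying $\mathbb E\,m(w_{it};\beta^0_{\gamma_i})=0$.

For an injective map $\sigma:\{0,\dots,2G\}\to\{1,\dots,J\}$, define

$$
q^\sigma_{ig}(b)=T\,m_{i\sigma(2g-1)}(b)^\top\Omega_{i\sigma(0)}\,m_{i\sigma(2g)}(b),\qquad
p^\sigma_i(b)=1+T\,m_{i\sigma(0)}(b)^\top\Omega_{i\sigma(0)}\,m_{i\sigma(0)}(b),
$$

and

$$
\ell_i^\sigma(\boldsymbol\beta)=\frac{\prod_{g=1}^G q^\sigma_{ig}(\beta_g)}{\sum_{g=1}^G\prod_{h\ne g}p_i^\sigma(\beta_h)}. \tag{2}
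$$

If $J=2G$, omit the index $0$, use identity weights, and set $p_i^\sigma\equiv1$. Let $\ell_i$ be the average of $\ell_i^\sigma$ over all $\sigma$. It is invariant to relabeling of the groups.

Put $L_{NT}=N^{-1}\sum_i\ell_i$, and let $\hat{\boldsymbol\beta}$ minimize $L_{NT}$ over $\mathcal B^G$. The quasi-posterior is

$$
\Pi_\psi(d\boldsymbol\beta)\propto\exp[-\psi NL_{NT}(\boldsymbol\beta)]\,\pi(\boldsymbol\beta)\,d\boldsymbol\beta. \tag{3}
$$

The prior density $\pi$ is fixed, continuous and positive on $\mathcal B^G$, and invariant to relabeling. Each draw is relabeled to minimize $\max_g|\beta_g-\hat\beta_g|$, and $\Pi_\psi$ denotes the law after this step.

**Example 1 (Instrumental variables).** Take $m(w;b)=z(y-x^\top b)$. First stages may differ across units in size and sign. △

**Example 2 (Binary choice).** Take $m(w;b)=x\{y-\Lambda(x^\top b)\}$, with $\Lambda$ the logistic function. The distribution of $x_{it}$ may depend on $i$. Scores of other smooth, strongly convex M-estimation problems are handled in the same way. △

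**Example 3 (Fixed effects).** In a linear model with unit intercepts and strictly exogenous regressors, demean within blocks of equal length, each containing at least two periods. △

### 3.2 Selecting the number of groups

Let $L^{(k)}_{NT}$ be the loss built with $k$ in place of $G$. Define

$$
\hat G=\min\Big\{k\le J/2:\ \min_{\mathcal B^k}L^{(k)}_{NT}\le \frac{\log N}{\sqrt N}\Big\},
$$

and set $\hat G=\lfloor J/2\rfloor$ if no $k$ qualifies.

### 3.3 Learning rate selection

Define

$$
\hat H_g=\frac1T\nabla^2_{\beta_g}L_{NT}(\hat{\boldsymbol\beta}),\qquad
\hat H=\operatorname{diag}(\hat H_1,\dots,\hat H_G),\qquad
\hat V=\frac1{NT}\sum_i\nabla\ell_i(\hat{\boldsymbol\beta})\nabla\ell_i(\hat{\boldsymbol\beta})^\top .
$$

Write $\hat V_{gg}$ for the diagonal blocks of $\hat V$. For inference on $v^\top\boldsymbol\beta$, where $v\ne0$, use

$$
\hat\psi=\frac{v^\top\hat H^{-1}v}{v^\top\hat H^{-1}\hat V\hat H^{-1}v}. \tag{4}
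$$

## 4 Asymptotic properties

Limits are taken as $N\to\infty$. The panel length, parameters, labels and distributions may all change with $N$, so the results are uniform over designs. The set $\mathcal B$, the dimensions, $G$, $J$ and the positive constants $c,C$ below are fixed.

**Assumption 1.**

*A. (Parameters). $\mathcal B$ is compact and convex. The $\beta_g^0$ are distinct and at distance at least $c$ from its boundary. Every group has at least $cN$ units.*

*B. (Blocks). The pairs $(m_{ij},\Omega_{ij})$ are independent across $(i,j)$, and $\mu_i(b)=\mathbb E\,m_{ij}(b)$ does not depend on $j$.*

*C. (Identification). $\mu_i(\beta^0_{\gamma_i})=0$, and $|\mu_i(b)|\ge c|b-\beta^0_{\gamma_i}|$ on $\mathcal B$.*

*D. (Smoothness). Each $m_{ij}$ is three times continuously differentiable. There are $M_{ij}\ge1$ with $\mathbb EM_{ij}^{16G+40}\le C$ such that, on $\mathcal B$,*

$$
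\sqrt T\,|m_{ij}(b)-\mu_i(b)|+\sum_{r=1}^3|\partial^rm_{ij}(b)|\le M_{ij}.
$$

*E. (Nondegeneracy). $cI\preceq\Omega_{ij}\preceq CI$ and $\operatorname{Var}(\sqrt T\,m_{ij}(\beta^0_{\gamma_i}))\succeq cI$.*

*F. (Panel length). Either $J\ge2G+1$, or $J=2G$ and $T$ is bounded. Moreover, $\log T=o(N^{1/(2G-1)})$.*

Suppose units are independent, each unit's data are i.i.d. over time, and block lengths are of order $T$. Then B holds. Condition D follows from the Morrey and Marcinkiewicz–Zygmund inequalities if $m(w;\cdot)$ and its first three derivatives have an envelope with bounded moments of order $\max(16G+40,d+1)$. Condition F permits $T=2G$, with one observation per block. Its last part only excludes extremely long panels.

Separation is measured relative to the noise in a single time series. Let $\delta=\min_{g\ne h}|\beta_g^0-\beta_h^0|$, and set

$$
s_{gh}=\min\{1,\sqrt T|\beta_g^0-\beta_h^0|\},\qquad s=\min_{g\ne h}s_{gh},\qquad \lambda_g=\prod_{h\ne g}s_{gh}^2,\qquad\lambda=\min_g\lambda_g .
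$$

**Assumption 2.** $\kappa:=\sqrt N\,\lambda s\to\infty$.

Since $\lambda\ge s^{2G-2}$, the second condition in (1) implies Assumption 2. For two groups, the assumption says $\delta\gg T^{-1/2}N^{-1/6}$. Exact classification with Gaussian errors instead requires $\delta$ of order at least $\sqrt{\log N/T}$.

### 4.1 Inference on group-level parameters

**Theorem 1 (Asymptotic normality).** *Under Assumptions 1 and 2, $\hat{\boldsymbol\beta}$ can be labeled so that, for every $g$,*

$$
\sqrt{NT}\;\hat V_{gg}^{-1/2}\hat H_g(\hat\beta_g-\beta_g^0)\xrightarrow{d}N(0,I_d).
$$

*With probability tending to one, the eigenvalues of $\hat V_{gg}$ and $\hat H_g/\lambda_g$ are bounded away from zero and infinity. In particular,*

$$
|\hat\beta_g-\beta_g^0|=O_p\Big(\frac1{\lambda_g\sqrt{NT}}\Big).
$$

*If $\liminf s>0$, the same eigenvalue bounds hold for $\hat V$, and $\sqrt{NT}\,\hat V^{-1/2}\hat H(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)\xrightarrow{d}N(0,I_{Gd})$.*

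The limit is centered at the true parameters, and the standard errors do not use knowledge of the separation. For fixed $T$ and fixed distinct parameters, the theorem gives joint $\sqrt N$ inference.

**Theorem 2 (Bernstein–von Mises).** *Let Assumptions 1 and 2 hold.*

*(a) If $\psi_NN\lambda s^2/\log(NT)\to\infty$, then*

$$
\sup_{\psi\ge\psi_N}\Big\|\Pi_\psi-N\big(\hat{\boldsymbol\beta},(\psi NT\hat H)^{-1}\big)\Big\|_{TV}\xrightarrow{p}0 .
$$

*Every constant $\psi_N>0$ satisfies this condition.*

*(b) Suppose that $v$ involves the parameters of one group only, or that $\liminf s>0$. Fix $\psi>0$ and rescale the draws around $\hat{\boldsymbol\beta}$ by $(\psi/\hat\psi)^{1/2}$. The equal-tailed $1-\alpha$ interval for $v^\top\boldsymbol\beta$ then covers $v^\top\boldsymbol\beta^0$ with probability tending to $1-\alpha$. If $\kappa^2/\log(NT)\to\infty$, the same is true of the unscaled interval from $\Pi_{\hat\psi}$.*

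Learning rate calibration therefore works once the loss is correctly centered. The next result shows that this robustness has no first-order cost when individual series are informative. Write $D_i=\partial\mu_i(\beta^0_{\gamma_i})$ and $\bar m_i=J^{-1}\sum_jm_{ij}(\beta^0_{\gamma_i})$.

**Theorem 3 (Oracle efficiency).** *Let Assumption 1 hold and $T\delta^2\to\infty$. Suppose that, for nonrandom matrices $\Omega_i$,*

$$
\max_{i,j}\mathbb E\big[|\Omega_{ij}-\Omega_i|+|\partial m_{ij}(\beta^0_{\gamma_i})-D_i|\big]\to0 .
$$

*With $\mathcal I_g=N^{-1}\sum_{i:\gamma_i=g}D_i^\top\Omega_iD_i$,*

$$
\sqrt{NT}(\hat\beta_g-\beta_g^0)=-\mathcal I_g^{-1}\sqrt{T/N}\sum_{i:\gamma_i=g}D_i^\top\Omega_i\bar m_i+o_p(1).
$$

*If $\Omega_i=\operatorname{Var}(\sqrt T\bar m_i)^{-1}$, the asymptotic variance is $\mathcal I_g^{-1}$, and $\hat\psi\xrightarrow{p}1/2$ for every $v$.*

This is the variance of the infeasible GMM estimator that knows the labels and each unit's optimal instruments. The theorem applies, for example, with fixed gaps and $T\approx\log\log N$.

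**Theorem 4 (Number of groups).** *Under Assumptions 1 and 2, $\mathbb P(\hat G=G)\to1$.*

The preceding theorems thus remain valid with $\hat G$ in place of $G$. Serial dependence is handled by leaving gaps between blocks.

**Corollary 1.** *Suppose units are independent and their series have absolute regularity coefficients bounded by $\mathfrak b(\cdot)$. Separate the blocks by $r_N$ periods, where $N\mathfrak b(r_N)\to0$. Then Theorems 1–4 hold without independence across $j$, with $\operatorname{Var}(\sqrt T\bar m_i)$ computed as for independent blocks.*

Finitely dependent data therefore still allow fixed $T$. Under geometric mixing, gaps of order $\log N$ suffice.

### 4.2 Necessity of the conditions

Say that a scalar *cannot be estimated to accuracy $\epsilon_N$* over a class of designs if every estimator satisfies $\liminf_N\sup\mathbb P(|\text{error}|\ge\epsilon_N)\ge1/3$. The classes below have $d=1$ and data that are i.i.d. over time. They satisfy Assumptions 1.A–1.E with fixed constants.

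**Theorem 5 (Lower bounds).**

*(a) Let $T\le2G-1$. Over instrumental variables designs with $\delta=1/G$, no ordered group parameter can be estimated to accuracy $1/(4G)$.*

*(b) Let $T\delta_N^2\le1$. Over designs $y_{it}\sim N(\beta^0_{\gamma_i},1)$ with $\delta\ge\delta_N$, no ordered group parameter can be estimated to accuracy*

$$
c_G\min\big\{\delta_N,\ (NT)^{-1/2}(T\delta_N^2)^{-(G-1)}\big\},
$$

*where $c_G>0$ depends only on $G$.*

*(c) Fix any $T$. Over instrumental variables designs with $G=2$ and $\boldsymbol\beta^0=(0,1)$ known, the average effect $N^{-1}\sum_i\beta^0_{\gamma_i}$ cannot be estimated to accuracy $c_T$, for some $c_T>0$.*

Part (a) shows that $2G$ periods are needed. Part (b) matches the worst-case rate in Theorem 1. It also shows that if $N(T\delta^2)^{2G-1}$ stays bounded, estimation errors are as large as the gaps, even with known Gaussian errors. Part (c) shows that group shares can be unidentified in models where Theorem 1 gives regular inference on every group parameter. This is why (3) is a distribution on $\boldsymbol\beta$ alone.

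## 5 Discussion

Inference on group-level parameters needs neither a likelihood nor a classification. For the class of models studied here, (1) describes when it is possible, and one loss covers the whole range.

The results have limits. The thresholds are worst-case statements, and particular models may need less. When $T\delta^2$ is bounded, I prove rate optimality but not variance optimality. When $s\to0$, coverage is established for one group at a time. The moment requirement in Assumption 1.D is strong and has not been optimized. Nonsmooth moments, time-varying group effects and cross-sectional dependence are not covered. Finally, the loss is nonconvex in its $Gd$ arguments, and I have not studied its finite-sample performance.

## References

Akgün, O. and Okui, R. (2026). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

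Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society B*, 78.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83.

Braess, D. and Hadeler, K. P. (1973). Simultaneous inclusion of the zeros of a polynomial. *Numerische Mathematik*, 21.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*, 115.

Chetverikov, D. and Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

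Dzemski, A. and Okui, R. (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters*, 203.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Huang, J. (2023). Quasi-Bayesian inference for grouped panels. Job market paper, Universitat Pompeu Fabra.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020). Meta-learning for mixed linear regression. *International Conference on Machine Learning*.

Lewis, D., Melcangi, D., Pilossoph, L., and Toner-Rodgers, A. (2023). Approximating grouped fixed effects estimation via fuzzy clustering regression. *Journal of Applied Econometrics*, 38.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics*, 17.

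Liu, R., Shang, Z., Zhang, Y., and Zhou, Q. (2020). Identification and estimation in panel models with overspecified number of groups. *Journal of Econometrics*, 215.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica*, 81.

Pollard, D. (1982). A central limit theorem for k-means clustering. *Annals of Probability*, 10.

Su, L., Shi, Z., and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, 84.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika*, 106.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27.

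Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Annals of Statistics*, 50.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22.

Zhang, B., Hsu, M., and Dayal, U. (1999). K-harmonic means: A data clustering algorithm. Hewlett-Packard Laboratories technical report.

## A Proofs

### A.1 List of lemmas

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities in Assumption 1.

Rescale to $x=\sqrt T\boldsymbol\beta$ and regard all losses as functions of $x$. Write $\nabla_g$ for the gradient in $x_g$, and put

$$
z_{ij}(y)=\sqrt T\,m_{ij}(y/\sqrt T),\qquad \zeta_i=\mathbb Ez_{ij},\qquad a_i=x^0_{\gamma_i},\qquad\xi_{ij}=z_{ij}(a_i).
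$$

Assumptions 1.C and 1.D give $\mathbb E\xi_{ij}=0$, $|\zeta_i(y)|\asymp|y-a_i|$ and $|D_iv|\asymp|v|$. Let $M_i=\max_jM_{ij}$ and $F_i=M_i^{4G+10}$, so that $\mathbb EF_i^4\lesssim1$.

For given $(i,\sigma)$, let $\omega(x)$ be the reciprocal of the denominator in (2). Write $\Omega=\Omega_{i\sigma(0)}$ and $Q(y)=\zeta_i(y)^\top\Omega\,\zeta_i(y)$. Conditioning on block $\sigma(0)$ gives the key identity

$$
\mathbb E\ell_i^\sigma(x)=\mathbb E\Big[\omega(x)\prod_gQ(x_g)\Big]. \tag{5}
$$

This is nonnegative and vanishes at $x^0$. Hence $\mathbb E\nabla\ell_i(x^0)=0$ for each $i$. Lemma 2 justifies differentiation under the expectation.

Let $L=\mathbb EL_{NT}$ and $\nu=L_{NT}-L$. With $\bar d(y,y')=\min(1,|y-y'|)$ and $\tau$ ranging over permutations, define

$$
\rho(x)=\min_\tau\max_g\bar d(x_{\tau(g)},x_g^0),\qquad R(x)=\max_l\min_g|x_g-x_l^0|.
$$

For $e=x-x^0$, write $|e|_\infty=\max_g|e_g|$ and $\|e\|^2=\sum_g\lambda_g|e_g|^2$. Let $\mathcal E(\varepsilon)=\{x:\|e\|\le\varepsilon\sqrt\lambda\,s\}$. On this set, $|e|_\infty\le\varepsilon s$.

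We have $s^{2G-2}\le\lambda\le s^2$, and therefore $(N\lambda^2)^{2G-1}\ge N\kappa^{4G-4}$. Under Assumptions 1 and 2, it follows that eventually

$$
N\lambda s^2\ge N\lambda^2\ge N^{1/(2G-1)}\gg\log(NT). \tag{6}
$$

**Lemma 1 (Matching).** *Let $b_1,\dots,b_G$ be distinct points and $y_1,\dots,y_G$ arbitrary points of a metric space with metric $\bar d$. Then*

$$
\min_\tau\max_g\bar d(y_{\tau(g)},b_g)\le C_G\max_l\frac{\prod_g\bar d(y_g,b_l)}{\prod_{h\ne l}\bar d(b_h,b_l)} .
$$

The remaining lemmas assume Assumption 1.

**Lemma 2 (Global bounds).** *Let $u_g=1+|x_g-a_i|$ and $u_*=\min_gu_g$. Let $\partial^\alpha$ be a derivative of total order at most three, of order $\alpha_g$ in $x_g$. Then*

$$
\omega\gtrsim M_i^{-2G}u_*^2\prod_gu_g^{-2},\qquad|\partial^\alpha\omega|\lesssim M_i^{2G+10}u_*^2\prod_gu_g^{-2-\alpha_g}, \tag{7}
$$

$$
|\partial^\alpha\ell_i|\lesssim F_iu_*^2\prod_gu_g^{-\alpha_g}, \tag{8}
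$$

$$
L(x)\gtrsim\lambda\,\rho(x)^2(1+R(x))^2 . \tag{9}
$$

*These bounds also hold for the loss with $k<G$ components, with $\rho\equiv1$.*

**Lemma 3 (Uniform convergence).**

$$
\sup_x\frac{|\nu(x)|}{(1+R(x))^2}=O_p\Big(\sqrt{\frac{1+\log T}{N}}\Big),\qquad\sup_{|e|_\infty\le1}\big(|\nu|+|\nabla\nu|+|\nabla^2\nu|\big)=O_p(N^{-1/2}).
$$

*The first bound also holds with $k<G$ components.*

**Lemma 4 (Local expansion).** *The matrix $H=\nabla^2L(x^0)$ is block diagonal, and its $g$th block $H_g$ has eigenvalues of order $\lambda_g$. If $|e|_\infty\le s/2$, then*

$$
L(x)\asymp\|e\|^2,\qquad|\nabla_gL(x)-H_ge_g|\lesssim\frac{\lambda_g|e_g||e|_\infty+\|e\|^2}{s}.
$$

*For $\varepsilon\le1/2$ and $x\in\mathcal E(\varepsilon)$, we have $|H^{-1/2}\nabla^2L(x)H^{-1/2}-I|\lesssim\varepsilon$.*

**Lemma 5 (Score variance).** *The matrix $V=N^{-1}\sum_i\operatorname{Var}(\nabla\ell_i(x^0))$ is bounded. The smallest eigenvalue of each diagonal block $V_{gg}$ has positive limit inferior. If $\liminf s>0$, the same holds for $V$.*

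### A.2 Proofs of general results

*Proof of Theorem 1.*

**Localization.** Suppose $\rho(x)<1$, and relabel $x$ so that $\rho(x)=|e|_\infty$. Lemma 3 and (9) give

$$
|\nu(x)-\nu(x^0)|\le O_p(N^{-1/2})\rho(x)\le O_p((N\lambda)^{-1/2})\sqrt{L(x)} .
$$

If $\rho(x)=1$, then Lemma 3, (6) and (9) give $|\nu(x)-\nu(x^0)|\le o_p(1)L(x)$. Since $(N\lambda)^{-1/2}=\sqrt\lambda\,s/\kappa$, we obtain, uniformly in $x$,

$$
L_{NT}(x)-L_{NT}(x^0)\ge(1-o_p(1))L(x)-O_p(\sqrt\lambda\,s/\kappa)\sqrt{L(x)}. \tag{10}
$$

The left side is nonpositive at $\hat x$, so $L(\hat x)=O_p(\lambda s^2/\kappa^2)$. Apply (9) and then Lemma 4. After relabeling,

$$
|\hat e|_\infty=O_p(s/\kappa),\qquad\|\hat e\|=O_p(\sqrt\lambda\,s/\kappa). \tag{11}
$$

In particular, $\hat x$ is interior with probability tending to one.

**Linearization.** Let $S=\nabla L_{NT}(x^0)=\nabla\nu(x^0)$. By Lemma 3, $S=O_p(N^{-1/2})$ and $\nabla\nu(\hat x)=S+o_p(N^{-1/2})$. By (11), $\|\hat e\|^2/s=O_p(N^{-1/2}/\kappa)$. The first-order condition and Lemma 4 now yield

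$$
0=S_g+H_g\hat e_g+o_p(\lambda_g|\hat e_g|)+o_p(N^{-1/2}).
$$

Hence $\lambda_g|\hat e_g|=O_p(N^{-1/2})$, and

$$
\sqrt N\,H_g\hat e_g=-N^{-1/2}\sum_i\nabla_g\ell_i(x^0)+o_p(1). \tag{12}
$$

The summands are independent and centered. They have bounded fourth moments by (8). Lemma 5 and Lyapunov's theorem give the normal limits with $H$ and $V$ in place of their estimates.

**Studentization.** Since $\sqrt N\lambda\to\infty$, Lemmas 3 and 4 imply that, for every $\varepsilon=\varepsilon_N\to0$,

$$
\sup_{x\in\mathcal E(\varepsilon)}|H^{-1/2}\nabla^2L_{NT}(x)H^{-1/2}-I|=o_p(1). \tag{13}
$$

Take $\varepsilon\kappa\to\infty$. Then (11) and (13) give $\hat H_g-H_g=o_p(\lambda_g)$. By (8), $|\nabla\ell_i(\hat x)-\nabla\ell_i(x^0)|\lesssim F_i|\hat e|_\infty$ when $|\hat e|_\infty\le1$. Together with Chebyshev's inequality, this gives $\hat V-V=o_p(1)$. ■

*Proof of Theorem 2.* (a) Choose $\varepsilon\to0$ so slowly that $\varepsilon\kappa\to\infty$ and $n_{\psi_N}/\log(NT)\to\infty$, where $n_\psi=\psi N\varepsilon^2\lambda s^2$. For large $N$, the $G!$ permuted copies of $\mathcal E(\varepsilon)$ are disjoint and lie in the parameter space. With probability tending to one, $\hat x\in\mathcal E(\varepsilon/2)$. Relabeling toward $\hat x$ then maps each copy onto $\mathcal E(\varepsilon)$.

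On this convex set, (13) gives, uniformly,

$$
L_{NT}(x)-L_{NT}(\hat x)=\tfrac12(1+o_p(1))(x-\hat x)^\top H(x-\hat x).
$$

The prior is constant there up to a factor $1+o(1)$. In the variable $(\psi NH)^{1/2}(x-\hat x)$, the set contains a centered ball of radius of order $\sqrt{n_\psi}$. By dominated convergence, the quasi-posterior conditioned on $\mathcal E(\varepsilon)$ is within $o_p(1)$ of $N(\hat x,(\psi NH)^{-1})$ in total variation, uniformly in $\psi\ge\psi_N$. Also, the integral of $\exp[-\psi N\{L_{NT}(x)-L_{NT}(\hat x)\}]$ over the set is $\gtrsim(\psi N)^{-Gd/2}$.

Outside the copies, $L(x)\gtrsim\varepsilon^2\lambda s^2$. This follows from (9) when $\rho(x)\ge s/2$, and from Lemma 4 otherwise. By (10) and $\varepsilon\kappa\to\infty$, the same lower bound holds for $L_{NT}(x)-L_{NT}(\hat x)$ with probability tending to one. The parameter space has volume $O(T^{Gd/2})$, so the quasi-posterior mass outside the copies is

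$$
\lesssim(\psi NT)^{Gd/2}\exp(-c'n_\psi)\le(NTn_\psi)^{Gd/2}\exp(-c'n_\psi)
$$

for some $c'>0$. The last step uses $\varepsilon^2\lambda s^2\ge\varepsilon^2\kappa^2/N\ge1/N$. This bound tends to zero uniformly in $\psi\ge\psi_N$.

Replacing $H$ by $\hat H$ changes the normal law by $o_p(1)$ in total variation, by an amount free of $\psi$. The claim about constant $\psi_N$ follows from (6).

(b) After rescaling, the approximating normal law of $v^\top\boldsymbol\beta$ has mean $v^\top\hat{\boldsymbol\beta}$ and variance $v^\top\hat H^{-1}\hat V\hat H^{-1}v/(NT)$. The standardized quantiles converge by (a), and Theorem 1 gives coverage. Theorem 1 also shows that $\hat\psi\ge c'\lambda$ with probability tending to one. If $\kappa^2/\log(NT)\to\infty$, part (a) applies with $\psi_N=c'\lambda$, and hence to $\Pi_{\hat\psi}$. ■

*Proof of Theorem 3.* Here $s=\lambda=1$ eventually, so Assumption 2 holds. Also $T\to\infty$, so $J\ge2G+1$. Fix a unit $i$ in group $g$ and a map $\sigma$. Abbreviate $q_h=q^\sigma_{ih}(\beta_h)$ and $p_h=p_i^\sigma(\beta_h)$. Then

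$$
\ell_i^\sigma=q_g\,\Xi,\qquad\Xi=\Big(1+p_g\sum_{h\ne g}p_h^{-1}\Big)^{-1}\prod_{h\ne g}\frac{q_h}{p_h}.
$$

Evaluate at $x^0$ on the event $\{M_i\le K\}$, for fixed $K$. For $h\ne g$, we have $|z_{ij}(x_h^0)-\zeta_i(x_h^0)|\le K$ and $|\zeta_i(x_h^0)|\gtrsim\sqrt T\delta$. Thus $p_h\to\infty$, $q_h/p_h\to1$ and $Q(x_h^0)/p_h\to1$, while $p_g$ and its gradient are bounded. Letting $K$ grow, we conclude that

$$
\Xi\to1,\qquad\nabla_g\Xi\to0,\qquad\omega(x^0)\prod_{h\ne g}Q(x_h^0)\to1
$$

in probability, uniformly in $i$. By hypothesis,

$$
\nabla_gq_g=D_i^\top\Omega_i(\xi_{i\sigma(2g-1)}+\xi_{i\sigma(2g)})+o_p(1).
$$

Average over $\sigma$. The fourth moment bounds from Lemma 2 provide uniform integrability, so

$$
\max_{i:\gamma_i=g}\mathbb E\big|\nabla_g\ell_i(x^0)-2D_i^\top\Omega_i\sqrt T\bar m_i\big|^2\to0 .
$$

For units outside group $g$, (8) gives $|\nabla_g\ell_i(x^0)|\lesssim F_i/(\sqrt T\delta)$. All these remainders are independent and centered, so their sum is $o_p(\sqrt N)$.

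Formula (14) below and uniform integrability give $H_g=2\mathcal I_g+o(1)$. Substituting in (12) proves the expansion. With optimal weights, $V=4\operatorname{diag}(\mathcal I_g)+o(1)=2H+o(1)$, which gives the remaining claims. ■

*Proof of Theorem 4.* For $k<G$, Lemmas 2 and 3 and (6) give $\min L_{NT}^{(k)}\gtrsim\lambda$ with probability tending to one. By (6), $\lambda\gg\log N/\sqrt N$. For $k=G$, the minimum is at most $\nu(x^0)=O_p(N^{-1/2})$. ■

*Proof of Corollary 1.* I use the blocking argument of Yu (1994). By the definition of absolute regularity, making one block independent of the earlier ones changes their joint law by at most $\mathfrak b(r_N)$ in total variation. The law of all $NJ$ blocks is therefore within $N(J-1)\mathfrak b(r_N)\to0$ of the product of its marginals. Convergence in probability and in distribution transfer from the product law. ■

### A.3 Proofs of the negative results

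*Proof of Proposition 1.* Put $\phi=\psi T$. After summing over labels, the density of $(\boldsymbol\beta,\eta)$ relative to the prior is proportional to $\exp(N\phi f_{N,\phi})$, where

$$
f_{N,\phi}(\boldsymbol\beta,\eta)=\frac1{N\phi}\sum_i\log\sum_g\eta_g\exp[-\phi(\bar y_i-\beta_g)^2]\le0 .
$$

Let $Y$ follow the equal mixture of the two laws of $\bar y_i$. Almost surely, the empirical frequencies of $\bar y_i$ converge to those of $Y$. Fix such an outcome and any sequence $\phi_N$. By passing to subsequences, assume that $\phi_N\to\phi\in[0,\infty]$ and that $N\phi_N$ is either bounded or divergent.

If $N\phi_N$ is bounded, the normalizing constant is bounded below. The quasi-posterior is then at most a constant times the prior, and the claim follows.

Suppose $N\phi_N\to\infty$. For $\phi<\infty$, the criterion converges uniformly on compact sets to

$$
f_\phi=\phi^{-1}\mathbb E\log\sum_g\eta_g\exp[-\phi(Y-\beta_g)^2],\qquad f_0=-\sum_g\eta_g\mathbb E(Y-\beta_g)^2 .
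$$

For $\phi=\infty$, set $f_\infty=-\mathbb E\min_g(Y-\beta_g)^2$. On compact sets the criterion is then at most $f_\infty+o(1)$, and it converges uniformly to $f_\infty$ when $\eta$ stays away from the boundary. It suffices to show that no point $(\boldsymbol\beta^0,\eta)$ maximizes $f_\phi$. Indeed, an open set then beats all such points by a fixed margin, so a shrinking neighborhood of $\boldsymbol\beta^0$ has mass exponentially small in $N\phi_N$.

Suppose $(\boldsymbol\beta^0,\eta)$ is a maximizer. If $\phi=0$, or if $\phi<\infty$ and $\eta$ is degenerate, some $\beta_g^0$ must equal $\mathbb EY=3/8$. This is false.

In the remaining cases, let $r(Y)$ be the weight assigned to group 2. For finite $\phi$, it is the share of the second term in $\sum_g\eta_g\exp[-\phi(Y-\beta_g^0)^2]$. For $\phi=\infty$, it is $\mathbf 1\{Y>3/8\}$. Optimality in $\boldsymbol\beta$ gives

$$
\mathbb E[(1-r)(Y-\tfrac14)]=\mathbb E[r(Y-\tfrac12)]=0.
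$$

For $\phi=\infty$, this follows by optimizing with the assignment $r$ held fixed. Hence $\mathbb Er=1/2$ and $\mathbb E[rY]=1/4$. The true membership probability $r^0(Y)\in(0,1)$ satisfies the same equations. Thus $\mathbb E[(r-r^0)h(Y)]=0$ for every affine $h$.

If $\phi=\infty$, take $h(Y)=Y-3/8$. The integrand is nonnegative and is positive at $Y=0$, a contradiction.

If $\phi<\infty$, optimality in $\eta$ gives $\eta_2=\mathbb Er=1/2$. Then

$$
\operatorname{logit}r=\tfrac\phi2(Y-\tfrac38),\qquad\operatorname{logit}r^0=T\{\log2-(1-Y)\log3\}.
$$

Take $h$ to be their difference. Since the logit is increasing, the two affine functions agree on the support of $Y$, and hence everywhere. At $3/8$, the first is zero and the second is $(T/8)\log(256/243)$, a contradiction. ■

*Proof of Theorem 5.* In each part I draw the units' distributions independently from one of two mixing laws. With probability tending to one, the realized design lies in the stated class. Suppose the two laws of the data are within $1/4$ in total variation and the targets differ by at least $2\epsilon_N$. Then any estimator errs by at least $\epsilon_N$ with probability at least $3/8-o(1)$ under one of them, and so under some realized design.

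For (a) and (c), let $(X,Y)\in\{-1,1\}^2$ have probabilities

$$
\mathbb P(X=x,Y=y)=\{1+\theta(x+\beta y)\}/4,\qquad\beta\in[0,1],\quad\tfrac18\le|\theta|\le\tfrac14 .
$$

Let $Z$ be an independent fair sign. The instrument is $Z$, the regressor is $ZX$, and the outcome is $ZY$. The moment function is $Y-bX$, with mean $\theta(\beta-b)$. All four probabilities are at least $1/8$. Assumptions 1.B–1.E hold with $\mathcal B=[-1,2]$ and one observation per block.

(a) Let $\theta=\pm1/4$ with equal probability, independently of $\beta$. A history $(x_t,y_t)_{t\le T}$ has probability

$$
4^{-T}\,\mathbb E\prod_t\{1+\theta(x_t+\beta y_t)\}.
$$

Odd powers of $\theta$ have mean zero. For $T\le2G-1$, this probability thus depends only on the first $2G-2$ moments of $\beta$.

Place mass $2^{2-2G}\binom{2G-1}{j}$ at $j/(2G)$, for $0\le j\le2G-1$. Use even $j$ for one mixing law and odd $j$ for the other. Their first $2G-2$ moments agree, because a finite difference of order $2G-1$ annihilates polynomials of lower degree. The data have the same law, while corresponding atoms differ by $1/(2G)$.

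(b) Let $P_0$ be uniform on the points $b_g=2g-G-1$. By uniqueness of Hermite interpolation, the map from $G$ weights and $G$ atoms to the moments of orders $0,\dots,2G-1$ has nonsingular derivative at $P_0$. For small $t$, there is thus a smooth curve $P_t$ of $G$-atom laws along which moment $2G-1$ increases by $t$ and the lower moments are constant.

Differentiate the integral of $(y-b_g)\prod_{h\ne g}(y-b_h)^2$ along this curve at $t=0$. This gives

$$
1=G^{-1}\dot b_g\prod_{h\ne g}(b_g-b_h)^2,
$$

so every atom moves by an amount of order $t$.

Draw unit means as $\delta_N$ times a draw from $P_t$, and take $\mathcal B=[-G-1,G+1]$. Put $\Delta=\sqrt T\delta_N\le1$. The sufficient statistic $\sqrt T\bar y_i$ has density $f_t=\int\varphi(\cdot-\Delta y)\,dP_t(y)$, where $\varphi$ is the standard normal density. Since $P_0$ is centered, Jensen's inequality gives $f_0\gtrsim\varphi$. The $j$th moments of $P_t$ and $P_0$ differ by at most $C_G^jt$. Expanding $(f_t-f_0)/\varphi$ in Hermite polynomials yields

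$$
\chi^2(f_t,f_0)\lesssim\sum_{j\ge2G-1}\frac{t^2(C_G\Delta)^{2j}}{j!}\lesssim t^2\Delta^{4G-2}.
$$

Take $t=c'\min\{1,N^{-1/2}\Delta^{1-2G}\}$ with $c'$ small. The $N$-fold products are within $1/4$ in total variation. The group parameters differ by an amount of order $\delta_Nt$, as required.

(c) Choose distinct $\theta_0,\dots,\theta_T\in[1/8,1/4]$. A Vandermonde system gives numbers $c_l$ with $\sum_lc_l=1$ and $\sum_lc_l\theta_l^j=0$ for $1\le j\le T$. For small $t$, give $(\beta,\theta)$ mass $(2T+2)^{-1}+tc_l$ at $(1,\theta_l)$ and mass $(2T+2)^{-1}-tc_l$ at $(0,\theta_l)$.

The probability of a history given $(\beta,\theta)$ is a polynomial in $\theta$ of degree at most $T$, with constant term free of $\beta$. The law of the data therefore does not depend on $t$. The average effect converges to $1/2+t$. ■

### A.4 Proofs of technical lemmas

*Proof of Lemma 1.* Map each of the at most $2G$ points to its vector of distances from all of them. This preserves distances up to a factor $\sqrt{2G}$. By a union bound over pairs, some unit vector has inner product at least $c_G|w|$ in absolute value with every difference $w$ of these vectors. Projecting on it reduces the claim to points on the real line.

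There I use a classical inclusion argument for zeros (see Braess and Hadeler, 1973). Let $P(t)=\prod_g(t-y_g)$, $P_0(t)=\prod_g(t-b_g)$ and $W_l=P(b_l)/P_0'(b_l)$. Lagrange interpolation gives

$$
P(t)-P_0(t)=P_0(t)\sum_l\frac{W_l}{t-b_l}.
$$

Put $W=\max_l|W_l|$. For $0\le r\le1$, all complex zeros of the monic polynomial $P_0+r(P-P_0)$ lie in the union of the closed discs of radius $GW$ around the $b_l$. By continuity in $r$, each connected component of the union contains equally many zeros of $P$ and $P_0$. Each component has diameter at most $2G^2W$. Matching zeros within components proves the claim. ■

*Proof of Lemma 2.* Let $u=1+|y-a_i|$. Compactness gives $u\lesssim\sqrt T$. We have $|z_{ij}|\lesssim M_iu$ and $|\partial^rz_{ij}|\le M_iT^{(1-r)/2}$ for $1\le r\le3$. Hence $|\partial^rz_{ij}|\lesssim M_iu^{1-r}$ for $0\le r\le3$. The factors $q$ and $p$ in (2) therefore satisfy

$$
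|\partial^rq|+|\partial^rp|\lesssim M_i^2u^{2-r}.
$$

Moreover, $1+|\zeta_i|\le2M_i(1+|z_{ij}|)$. It follows that

$$
M_i^{-2}u^2\lesssim p\lesssim M_i^2u^2,\qquad|\partial^rp|\lesssim M_i^4\,p\,u^{-r}.
$$

The denominator in (2) is thus within a factor $O(M_i^{2G-2})$ of $u_*^{-2}\prod_gu_g^2$. It is a sum of positive products, so its derivative $\partial^\alpha$ is bounded by the denominator itself times $O(M_i^{4|\alpha|}\prod_gu_g^{-\alpha_g})$. By the chain rule, its reciprocal has the same property. This proves (7), and Leibniz's rule gives (8). When there is no normalizing block, $T$ is bounded, $u_g\asymp1$ and $\omega$ is constant, so (7) is immediate.

Insert (7) and $Q(x_g)\asymp|x_g-a_i|^2$ in (5). Jensen's inequality gives $\mathbb EM_i^{-2G}\gtrsim1$, and $t/(1+t)\asymp\min(1,t)$. Since every group has a positive share,

$$
L(x)\asymp\sum_l\big(1+\min_g|x_g-x_l^0|\big)^2\prod_g\bar d(x_g,x_l^0)^2 .
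$$

If $R(x)\ge1$, one term equals $(1+R(x))^2$. If $R(x)<1$, Lemma 1 gives $L(x)\gtrsim\lambda\rho(x)^2$. Both cases imply (9).

With $k<G$ components, add $G-k$ artificial points at $\bar d$-distance one from all other points. The products are unchanged and the matching distance is one, so the same argument applies. ■

*Proof of Lemma 3.* Let $f_i$ be independent random functions on a set of diameter $K$ in a fixed dimension. Suppose their suprema and Lipschitz constants are $\lesssim F_i$. Put $\bar F^2=N^{-1}\sum_iF_i^2$. In the empirical $L^2$ metric, the class has radius $\lesssim\bar F$, and its covering number at radius $\varepsilon\bar F$ is at most polynomial in $(2+K)/\varepsilon$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give

$$
\mathbb E\sup\Big|N^{-1}\sum_i(f_i-\mathbb Ef_i)\Big|\lesssim\sqrt{\log(2+K)/N}.
$$

For the first claim, take $f_i=\ell_i/(1+R)^2$ and $K\lesssim\sqrt T$. The required bounds follow from (8), because $u_*\le1+R$ and $R$ is 1-Lipschitz. For the second, take $\ell_i$ and its first two derivatives on $\{|e|_\infty\le1\}$, where $u_*\le2$. ■

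*Proof of Lemma 4.* For a unit $i$ in group $l$, write (5) as $\mathbb E[A(x)Q(x_l)]$, where $A=A_i^\sigma=\omega\prod_{h\ne l}Q(x_h)$.

Let $|e|_\infty\le s/2$. For $h\ne l$, we have $|x_h-a_i|\asymp|x_h^0-x_l^0|\ge s$, and $|\partial^rQ(x_h)|\lesssim|x_h-a_i|^{2-r}$ for $r\le2$. Together with (7), this gives

$$
A\gtrsim M_i^{-2G}\lambda_l,\qquad|\partial^\alpha A|\lesssim F_i\lambda_ls^{-|\alpha|}\quad(|\alpha|\le2).
$$

With $B=2D_i^\top\Omega D_i$, Taylor's theorem gives

$$
Q(x_l)\asymp|e_l|^2,\qquad\nabla Q(x_l)=Be_l+O(|e_l|^2),\qquad\nabla^2Q(x_l)=B+O(|e_l|).
$$

Consequently $L\asymp\|e\|^2$, and $H$ is block diagonal with

$$
H_l=\frac2N\sum_{i:\gamma_i=l}\operatorname{avg}_\sigma\mathbb E\big[A_i^\sigma(x^0)\,D_i^\top\Omega_{i\sigma(0)}D_i\big]\asymp\lambda_lI. \tag{14}
$$

For the gradient, the product rule gives two terms. The term $A\nabla Q$ appears only in block $l$, and differs from $A(x^0)Be_l$ by $O(F_i\lambda_l|e_l||e|_\infty/s)$. The term $Q\nabla A$ is $O(F_i\lambda_l|e_l|^2/s)$ in every block. Taking expectations and averaging proves the gradient bound.

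For the Hessian on $\mathcal E(\varepsilon)$, the error has three kinds of terms:

- The term $A\nabla^2Q-A(x^0)B$ lies in block $(l,l)$ and is $\lesssim F_i\lambda_l|e|_\infty/s\le F_i\varepsilon\lambda_l$.
- The products of $\nabla Q$ and $\nabla A$ lie in blocks $(l,h)$ and $(h,l)$ and are $\lesssim F_i\lambda_l|e_l|/s\le F_i\varepsilon\sqrt{\lambda_l\lambda}$.
- The term $Q\nabla^2A$ is $\lesssim F_i\lambda_l|e_l|^2/s^2\le F_i\varepsilon^2\lambda$ in every block.

Each contribution to block $(g,h)$ is thus $\lesssim F_i\varepsilon\sqrt{\lambda_g\lambda_h}$, which proves the last claim. ■

*Proof of Lemma 5.* Boundedness follows from (8). For the lower bound, fix $g$. It suffices to consider subsequences along which every $s_{gh}$ converges. Let $\mathcal K$ consist of $g$ and all $h$ with $s_{gh}\to0$, and let $n=|\mathcal K|$. Obtain $x^*$ from $x^0$ by replacing $x_h^0$ with $x_g^0$ for all $h\in\mathcal K$. By (8), $\nabla\ell_i(x^*)-\nabla\ell_i(x^0)\to0$ in $L^2$, uniformly in $i$.

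Take a unit $i$ in group $g$ and a unit vector $v\in\mathbb R^d$. With $\Sigma_j=\operatorname{Var}(\xi_{ij})$, define

$$
f_j=v^\top D_i^\top\Sigma_j^{-1}\xi_{ij},\qquad f=\prod_{j=1}^{2n-1}f_j .
$$

Then $\mathbb Ef^2\lesssim1$ and $\mathbb E[\xi_{ij}f_j]=D_iv$.

Expand $v^\top\nabla_g\ell_i^\sigma(x^*)$ by the product rule. The term that differentiates $\omega$ is multilinear in $2n$ centered vectors $\xi_{ij}$ from distinct blocks. One of these blocks is absent from $f$, so this term is orthogonal to $f$.

Each of the two terms that differentiate $q^\sigma_{ig}$ is multilinear in $2n-1$ such vectors. It is orthogonal to $f$ unless their blocks are exactly $1,\dots,2n-1$. In that case, conditioning on block $\sigma(0)$ shows that its inner product with $f$ is

$$
\mathbb E\Big[\omega(x^*)\,(v^\top D_i^\top\Omega D_iv)^n\prod_{h\notin\mathcal K}Q(x_h^0)\Big]\gtrsim\prod_{h\notin\mathcal K}s_{gh}^2 ,
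$$

by (7). The right side has a positive limit. All contributions are nonnegative, and at least one $\sigma$ gives this case. By the Cauchy–Schwarz inequality, $\mathbb E(v^\top\nabla_g\ell_i(x^0))^2$ is eventually bounded away from zero, uniformly in $v$ and over group $g$. Assumption 1.A gives the claim for $V_{gg}$.

Finally, suppose $\liminf s>0$, and let $\mathbf v=(v_1,\dots,v_G)$. For $i$ in group $g$, take $f=v_g^\top D_i^\top\Sigma_1^{-1}\xi_{i1}$ and work at $x^0$. Every term of $\mathbf v^\top\nabla\ell_i^\sigma$ that leaves $q_{ig}^\sigma$ undifferentiated contains two centered factors from distinct blocks, and is orthogonal to $f$. The remaining terms give

$$
\mathbb E[f\,\mathbf v^\top\nabla\ell_i(x^0)]\gtrsim\lambda_g|v_g|^2 .
$$

Since $\mathbb Ef^2\lesssim|v_g|^2$, we obtain $\mathbb E(\mathbf v^\top\nabla\ell_i(x^0))^2\gtrsim\lambda_g^2|v_g|^2$. Averaging over units gives $\mathbf v^\top V\mathbf v\gtrsim\lambda^2|\mathbf v|^2$, and $\liminf\lambda>0$. ■
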